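\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{\bf The Cost of Irrelevant Covariates in One-Step Partially Linear
Instrumental Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best rate that the one-step kernel estimator of an average
marginal effect can reach over all deterministic choices of its regularization
parameter. We use a periodic Sobolev kernel, a weighting measure with an
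exponential moment, compactly supported designs with densities bounded above and
below, and treatment functions in a Sobolev ball. Suppose that the model has
$p\ge1$ covariates, symmetrically distributed on a ball and independent of the
treatment and the instrument, and that polynomial instruments of degree $J$
represent the effect with an error of exact order $J^{-k}$, $k\ge2$. The best
worst-case rate is then $n^{-k/(2(k+p+1))}$ up to logarithms, which is slower
than $n^{-1/2}$ for every finite $k$. The treatment function is estimated at
best at a logarithmic rate. In an explicit design of this kind, the same
estimator with a suitable penalty is root-$n$ asymptotically normal once the
covariates are deleted.
\end{abstract}

\section{Introduction}

This paper concerns the partially linear instrumental variables (IV) model
\begin{equation}\label{eq:model}
Y=h_0(Z)+X^T\beta_0+\eps,\qquad \E\{\eps\mid W,X\}=0,
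\end{equation}
with a scalar endogenous treatment $Z$, a scalar instrument $W$, and covariates
$X\in\R^p$. The target is the average marginal effect (AME)
\[
\theta_0:=\E\{h_0'(Z)\}.
\]
Girard and Lapenta (2026) estimate $\theta_0$ by averaging the derivative of a
penalized fit in a Reproducing Kernel Hilbert Space (RKHS). Their method has no
first stage and a single regularization parameter $\lambda$. They prove root-$n$
asymptotic normality under source conditions on $h_0$ and on the representer of
the AME. Their restrictions on $\lambda$ do not involve $p$, as one would hope
when the covariates enter linearly.

Source conditions are much stronger than finiteness of the efficiency bound. One
may therefore ask whether a better choice of $\lambda$ would make them
unnecessary. We answer this question for a periodic Sobolev kernel, for weighting
measures that include the Laplace distribution used by Girard and Lapenta, and
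for designs with bounded densities in which $X$ is independent of $(Z,W)$. Our
rates are worst-case rates over the unit ball of the RKHS and over bounded
errors, and $\lambda$ is deterministic.

Our first result is an exact exponent. Suppose that polynomials of degree $J$ in
$W$ represent the AME with an error of exact order $J^{-k}$, $k\ge2$, in the
sense of Assumption~\ref{as:index}. If $p\ge1$, the best rate over all
$\lambda>0$ is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\rho_n:=n^{-\frac{k}{2(k+p+1)}}.
\end{equation}
No finite $k$ gives the root-$n$ rate, and the exponent tends to zero as $p$
grows. The lower bound already holds when $X$ is independent of everything else.
Our second result is that, for $p\ge1$, no $\lambda$ estimates $h_0$ in $L^2$ at
a polynomial rate.

Our third result shows that the estimator is responsible for these losses. In the
design of Example~1 with $k>5/2$, suitable penalties give the first row of the
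following table, while the second row describes the best possible penalty.
Logarithmic factors in the polynomial rates are omitted, and $s$ is the Sobolev
order.
\begin{center}
\begin{tabular}{lcc}
\hline
 & AME & Treatment function\\
\hline
No covariate & $n^{-1/2}$, normal limit & $n^{-s/(2s+5)}$\\
$p\ge1$ irrelevant covariates & $n^{-k/(2(k+p+1))}$ & logarithmic at best\\
\hline
\end{tabular}
\end{center}
For $k=3$, one column of noise turns $n^{-1/2}$ into $n^{-3/10}$.

\paragraph{Related literature.}
One-step nonparametric IV estimators were proposed by Zhang et al.\ (2023) and
Beyhum et al.\ (2024). The latter obtain upper bounds and explicitly leave rate
optimality aside. Their analysis and that of Girard and Lapenta (2026) require
$n\lambda\to\infty$. We also have to treat penalties far below $1/n$, where the
sampling error of the empirical operator exceeds the regularization. For linear
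models, Tsyawo (2023) shows that integrated conditional moment estimators can
deteriorate with many instruments, because their kernel becomes almost constant.
The effect studied here has a different cause and appears with two conditioning
variables. It is closer to many-instrument bias (Bekker, 1994). Severini and
Tripathi (2012) give a necessary condition for root-$n$ estimation of linear
functionals, which our example satisfies. Chen and Reiss (2011) give minimax
rates for $h_0$, and Meunier et al.\ (2024) and Baquet and Van Bever (2026) give
rates for two-stage kernel estimators. Bennett et al.\ (2023) and Shen et al.\
(2026) study debiased estimators of functionals. We know of no earlier sharp rate
over all penalties for the one-step estimator.

Our proofs borrow the inf-sup argument for saddle-point problems (Brezzi, 1974),
the decoupling of Gram matrices (Vershynin, 2012), the small-ball method
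(Koltchinskii and Mendelson, 2015), and leave-one-out stability (Bousquet and
Elisseeff, 2002).

\paragraph{Organization of the paper.}
Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:asy} states the
lower and upper bounds, and Section~\ref{sec:zero} treats the model without
covariates. Section~\ref{sec:conc} discusses the scope of the results. All proofs
are in the Appendix.

\section{The estimator}\label{sec:est}

Let $V:=(W,X^T)^T$ and $d:=p+1$. The data are $n$ i.i.d.\ copies of $(Y,Z,V)$,
and $\E_n$ denotes the sample mean. Let $\mathcal F_\mu$ be the characteristic
function of a probability measure $\mu$ on $\R^d$. The one-step estimator
$(\widehat h,\widehat\beta)$ minimizes
\begin{equation}\label{eq:program}
\frac1{n^2}\sum_{i,j}[Y_i-h(Z_i)-X_i^T\beta]\,\mathcal F_\mu(V_i-V_j)\,
[Y_j-h(Z_j)-X_j^T\beta]+\lambda\|h\|_\cH^2
\end{equation}
over $\cH\times\R^p$, and $\widehat\theta:=\E_n\{\widehat h'(Z)\}$. We write
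$\theta(h):=\E\{h'(Z)\}$ and $\theta_n(h):=\E_n\{h'(Z)\}$.

Let $\phi_0=1$, $\phi_{2j-1}(z)=\sqrt2\sin(2\pi jz)$, and
$\phi_{2j}(z)=\sqrt2\cos(2\pi jz)$. Put $[h]_j:=\int_0^1h\phi_j$ and
$\|h\|_2^2:=\int_0^1h^2$.

\begin{assumption}\label{as:kernel}
(i) $\cH$ is the Sobolev space of $1$-periodic functions of integer order
$s\ge3$, with $\|h\|_\cH^2=\sum_j(1+j)^{2s}[h]_j^2$ or an equivalent Hilbert
norm; (ii) $\mu$ is symmetric, has a density bounded away from zero near the
origin, and $\int e^{c|y|}d\mu(y)<\infty$ for some $c>0$.
\end{assumption}

Part (i) is the periodic version of Example~1 in Girard and Lapenta (2026).
Periodicity cancels the boundary terms in an integration by parts, and so takes
the place of their boundary condition. Part (ii) covers the Laplace, logistic,
and Gaussian distributions.

\section{Asymptotic Analysis}\label{sec:asy}

We fix the law of $(Z,V)$ and call it the design.

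\begin{assumption}\label{as:design}
(i) $(Z,W)$ has a density $f$ on $[0,1]\times[-1,1]$ that is bounded and bounded
away from zero, and the periodic extension of $f$ in $z$ has a weak derivative
$\partial_zf$ that is square integrable on this rectangle; (ii) $X$ is
independent of $(Z,W)$ and has an even density on the unit Euclidean ball of
$\R^p$ that is bounded and bounded away from zero.
\end{assumption}

Under part (ii), the covariates carry no information on the treatment. The next
assumption says how well polynomial instruments represent the AME.

\begin{assumption}\label{as:index}
There are $k\ge2$ and $c,C>0$ such that, for every integer $J\ge1$:

(i) some polynomial $q_J$ of degree at most $J$ satisfies $\E\{q_J(W)^2\}\le C$
and
\[
|\theta(h)-\E\{q_J(W)h(Z)\}|\le CJ^{-k}\|h\|_2\quad\text{for all }h\in\cH;
\]

(ii) some $\zeta_J\in\cH$ satisfies $\|\zeta_J\|_\infty\le1$,
$\|\zeta_J\|_\cH\le CJ^s$, $\theta(\zeta_J)\ge cJ^{-k}$, and
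$\E\{\zeta_J(Z)W^j\}=0$ for $0\le j\le J$, and $e_J(W):=\E\{\zeta_J(Z)\mid W\}$
satisfies $\|e_J\|_\infty\le CJ^{-c}$.
\end{assumption}

Part (ii) makes the order $J^{-k}$ exact. Its last requirement is a mild degree
of ill-posedness. For comparison, the source condition of Girard and Lapenta
(2026) on the representer implies $\theta(h)=\E\{q(V)h(Z)\}$ for some $q$ in the
RKHS of $\mathcal F_\mu$. By Lemma~\ref{lem:poly}(i), it gives part (i) with
$e^{-cJ}$ in place of $J^{-k}$. It thus corresponds to $k=\infty$.

\medskip\noindent\textbf{Example 1 (A design with a finite efficiency bound).}
Fix $k>2$. Let $\Lambda_j$ be the Legendre polynomials, orthonormal for the
uniform law on $[-1,1]$, and let $\tau_j:=1/(10j^2)$. Define
\[
f_Z(z):=1+\frac1{10}\sum_{l\ge0}\frac{\sin(2\pi2^lz)}{2^{l(k+1)}},\qquad
f(z,w):=\frac12\Big\{f_Z(z)+\sum_{j\ge1}\tau_j\phi_j(z)\Lambda_j(w)\Big\},
\]
and let $X$ be independent of $(Z,W)$ and uniform on the unit ball.
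Appendix~\ref{app:ex} shows that Assumptions~\ref{as:design} and~\ref{as:index}
hold and that $(h_0,\beta_0)$ is identified. It also gives a square-integrable
$q_\infty$ with $\theta(h)=\E\{q_\infty(W)h(Z)\}$, which is the condition of
Severini and Tripathi (2012).\hfill$\blacksquare$

\medskip
Let $\cM$ be the set of laws that have the given design and satisfy
\eqref{eq:model} with $\|h_0\|_\cH\le1$ and $|\eps|\le1$. Let $\cM_0$ be the
subset on which $\beta_0=0$ and $X$ is independent of $(Y,Z,W)$.

\begin{proposition}\label{prop:ame}
Let $p\ge1$, let Assumptions \ref{as:kernel}, \ref{as:design}, and
\ref{as:index} hold, and define $\rho_n$ by \eqref{eq:rate}. There is a constant
$C$ with the following properties.

(i) For all large $n$,
\[
\inf_{\lambda>0}\ \sup_{\cM_0}\ \Pr\big(|\widehat\theta-\theta_0|\ge
\rho_n(\log n)^{-C}\big)\ge\frac1{12}.
\]
If the infimum is restricted to $\lambda\ge1/n$, then $\rho_n$ can be replaced
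by $1$.

(ii) If $\lambda=\exp(-n^{1/(2(k+p+1))})$, then
\[
\sup_{\cM}\ \Pr\big(|\widehat\theta-\theta_0|\ge\rho_n(\log n)^{C}\big)\to0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. To see where the exponent comes from,
put $D=\log(1/\lambda)$. The criterion \eqref{eq:program} enforces, almost
exactly, the sample moment conditions for polynomials in $V$ up to a degree of
about $D$, and it ignores those of much higher degree. Only about $D$ of these
$D^{p+1}$ conditions are informative about $h_0$. The estimator meets the others
by making $\widehat h$ oscillate at frequencies up to $D^{p+1}$. Averaging the
derivative of these oscillations produces an error of order $D^{p+1}/\sqrt n$.
The ignored conditions leave an endogeneity bias of order $D^{-k}$. The two
errors are equal at $\rho_n$.

Part (i) also limits inference. Consider any interval centered at
$\widehat\theta$, such as a symmetric bootstrap interval, with coverage at least
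95\% throughout $\cM_0$. The worst-case probability that its half-length is at
least $\rho_n(\log n)^{-C}$ is then at least $1/30$.

The oscillations are more damaging when they are not averaged.

\begin{proposition}\label{prop:h}
Let $p\ge1$, and let Assumptions \ref{as:kernel} and \ref{as:design} hold. There
is a constant $C$ such that, for all large $n$,
\[
\inf_{\lambda>0}\ \sup_{\cM_0}\ \Pr\big(\|\widehat h-h_0\|_2\ge
(\log n)^{-C}\big)\ge\frac1{12}.
\]
\end{proposition}

This result does not use Assumption~\ref{as:index}, and it holds whatever the
degree of ill-posedness. In both lower bounds, the unfavorable law may depend on
$n$ and $\lambda$. When $\log(1/\lambda)$ exceeds a certain power of $\log n$,
this law has $h_0=0$.

\section{The model without covariates}\label{sec:zero}

We now delete $X$ and leave the rest of Example~1 unchanged.

\begin{proposition}\label{prop:zero}
Let $p=0$, let Assumption \ref{as:kernel} hold, and let $(Z,W)$ follow Example~1
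with $k>5/2$. The following statements hold uniformly over $\cM$.

(i) If $\lambda=\exp(-n^{1/9})$, then
\[
\sqrt n(\widehat\theta-\theta_0)
=\sqrt n\,\E_n\{h_0'(Z)-\theta_0+q_\infty(W)\eps\}+o_P(1).
\]

(ii) If $\lambda=\exp(-n^{1/(2s+5)})$, then
$\|\widehat h-h_0\|_2=O_P(n^{-s/(2s+5)}(\log n)^C)$ for some $C$.
\end{proposition}

Part (i) gives asymptotic normality under each law in $\cM$. The exponent in
part (ii) is the minimax exponent for smoothness $s$ and ill-posedness of degree
two (Chen and Reiss, 2011). Since $X$ can be deleted under any law in $\cM_0$,
both rates are attainable on the class where our lower bounds hold.

\section{Conclusion}\label{sec:conc}

For the kernels and designs considered here, the one-step estimator suffers from
a curse of dimensionality in the number of linear covariates. Its single
parameter cannot admit more informative moments without admitting many more
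uninformative ones. This does not contradict Girard and Lapenta (2026), whose
source conditions we do not impose. It shows that their two conditions cannot be
replaced by $\|h_0\|_\cH\le1$ and a polynomial approximation rate of any order.
Our results do not cover a Gaussian kernel for the treatment, a treatment density
that vanishes at the boundary, a heavy-tailed $\mu$, or a data-driven $\lambda$.

\section*{Appendix}

Appendix~\ref{app:main} proves the propositions from the lemmas of
Appendix~\ref{app:aux}. Appendix~\ref{app:ex} verifies the claims in Example~1.

\appendix
\section{Proofs of the main results}\label{app:main}

\paragraph{Conventions.}
Let $L:=\log n$, with $n$ large. The constants $c,C>0$ may change from line to
line. They do not depend on $n$, on $\lambda$, or on the law in $\cM$. We write
$a\lesssim b$ for $a\le L^Cb$, so \emph{this symbol hides logarithms}, and
$a\asymp b$ for $cb\le a\le Cb$. A quantity is \emph{negligible} if it is
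$O(n^{-A})$ for every $A$. Unless stated otherwise, inequalities involving the
sample hold outside an event of negligible probability. The operator $\E$
integrates over one observation, with any estimated function held fixed, whereas
$\EE$ is the expectation over the sample. We set $\|\cdot\|_n^2:=\E_n\{(\cdot)^2\}$.
For functions of $V$, $\|q\|_2^2:=\E\{q^2\}$ and $\|q\|_\infty$ is the supremum
over the support.

Let $S_m:=\operatorname{span}(\phi_0,\dots,\phi_{m-1})$. Let $\cP_J$ be the space
of polynomials of degree at most $J$ in $w$ and total degree at most $J$ in $x$.
Its dimension is of order $J^d$. By the independence of $X$,
\begin{equation}\label{eq:orth}
\E\{g(Z)W^j\}=0\ \text{ for }0\le j\le J\quad\Longrightarrow\quad
\E\{g(Z)P(V)\}=0\ \text{ for all }P\in\cP_J.
\end{equation}
Let $\cQ$ be the RKHS on $\R^d$ with kernel $\mathcal F_\mu(v-v')$.

\paragraph{Scales.}
Put $D:=\log(1/\lambda)$. When $D\ge L^{10}$, define
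\[
\bar D:=\min(D,n^{1/d}),\quad N:=\bar D^d,\quad J_-:=\lfloor\bar D/L^3\rfloor,
\quad J_+:=\lceil C_1D\rceil,
\]
with $C_1$ fixed in Lemma~\ref{lem:poly}. Put $t:=\sqrt{n/N}$ if $p\ge1$ and
$t:=N^2$ if $p=0$. When $D<L^{10}$, put $N=t=1$. In all cases,
$\omega:=\lambda N^{2s}t^2$. We call $D\ge L^{10}$ \emph{moderate} if
$D^{d+2}L^3\le n$, and \emph{small} if $D\le n^{1/(2d+3)}$. A small $D$ is
moderate, and a moderate $D$ has $N=D^d$.

We identify $u=(h,\beta)$ with the function $h(z)+x^T\beta$, and $h$ with
$(h,0)$. Define
\[
\tn{u}:=\|h\|_2+|\beta|+N^{-s}\|h\|_\cH,\qquad
\tn{q}:=\|q\|_2+\sqrt\omega\,\|q\|_\cQ,
\]
and denote the dual norms by $\tn{\cdot}_*$. Splitting the Fourier series at $N$
gives
\begin{equation}\label{eq:interp}
\|h^{(j)}\|_2\le CN^j\tn{u},\qquad \|h^{(j)}\|_\infty\le CN^{j+1/2}\tn{u},
\qquad j=0,1,2.
\end{equation}

\paragraph{A saddle-point system.}
Given continuous linear functionals $(\ell,\nu)$, which we call the inputs,
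consider the equations in $(u,q)$
\begin{equation}\label{eq:sys}
\begin{aligned}
N^{-2s}\langle h,\tilde h\rangle_\cH-t\E_n\{q\tilde u\}&=\ell(\tilde u)
&&\text{for all }\tilde u=(\tilde h,\tilde\beta)\in\cH\times\R^p,\\
\omega\langle q,\tilde q\rangle_\cQ+t\E_n\{u\tilde q\}&=\nu(\tilde q)
&&\text{for all }\tilde q\in\cQ.
\end{aligned}
\end{equation}
Let $Bu:=\E_n\{u(Z,X)\mathcal F_\mu(\cdot-V)\}\in\cQ$. Eliminating $q$ gives
\begin{equation}\label{eq:elim}
N^{-2s}\big[\langle h,\tilde h\rangle_\cH+\lambda^{-1}\langle Bu,B\tilde u\rangle_\cQ\big]
=\ell(\tilde u)+t\omega^{-1}\nu(B\tilde u).
\end{equation}
Almost surely, the matrix $[\mathcal F_\mu(V_i-V_j)]$ is positive definite and
the $X_i$ span $\R^p$. The form on the left of \eqref{eq:elim} is then symmetric
and coercive, so \eqref{eq:sys} has a unique solution. For the inputs
$(0,t\E_n\{Y\,\cdot\})$, \eqref{eq:elim} is the first-order condition of
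\eqref{eq:program}.

Now let $\ell$ depend on $h$ only, with $|\ell(h)|\le C\|h\|_\cH$. Let
$(u_\ell,q_\ell)$ be the solution for the inputs $(\ell,0)$, and define the
\emph{weight function} $\gamma_\ell:=-tq_\ell$. It does not depend on the
outcomes. We have
\begin{gather}
\ell(\widehat h)=\E_n\{\gamma_\ell Y\},\qquad
\|\gamma_\ell\|_\cQ\le C\lambda^{-1/2},\label{eq:weights}\\
\E_n\{\gamma_\ell\tilde u\}=\ell(\tilde h)-N^{-2s}\langle h_\ell,\tilde h\rangle_\cH.
\label{eq:balance}
\end{gather}
The identity in \eqref{eq:weights} follows from the symmetry in \eqref{eq:elim}
and $\gamma_\ell=t^2\omega^{-1}Bu_\ell$. For the inequality, test \eqref{eq:sys}
with its own solution and add the equations. This gives
$N^{-2s}\|h_\ell\|_\cH^2+\omega\|q_\ell\|_\cQ^2\le C\|h_\ell\|_\cH$, so
$\omega\|q_\ell\|_\cQ^2\le CN^{2s}$. Equation \eqref{eq:balance} is the first
line of \eqref{eq:sys}.

Finally, a sum $R$ of fixed vectors with independent Rademacher signs satisfies
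$\EE|R|^4\le3\sigma^4$, where $\sigma^2=\EE|R|^2$. The Paley--Zygmund inequality
and symmetry give
\begin{equation}\label{eq:pz}
\Pr(|R|\ge\sigma/2)\ge\tfrac3{16},\qquad
\Pr(|a+R|\ge|a|+\sigma/2)\ge\tfrac3{32}\quad\text{for scalar $R$ and $a\in\R$}.
\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{prop:ame}.}
Let $D_*:=n^{1/(2(k+d))}$, so that $\rho_n=D_*^{-k}=D_*^d/\sqrt n$. Since
$k\ge2$, $D_*$ is small.

$(i)$ We take $\beta_0=0$ and distinguish three cases. The constant $C_2\ge10$ is
chosen in Case~2.

\emph{Case 1: $D\le L^{C_2}$.} This includes all $\lambda\ge1/n$. Let
$J=\lceil L^{C_2+1}\rceil$ and $h_0=\zeta_J/\|\zeta_J\|_\cH$, so that
$\theta_0\ge cJ^{-k-s}\gtrsim1$. Let $\eps$ be a Rademacher variable independent
of $(Z,V)$, and let $\gamma=\gamma_{\theta_n}$. By \eqref{eq:weights} and
Lemma~\ref{lem:poly}(i), $\gamma$ is at a negligible uniform distance from
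$\cP_J$. By \eqref{eq:orth} and Lemma~\ref{lem:fluct}(i)--(ii) with $K=J^d$,
\[
|\E_n\{\gamma h_0\}|\lesssim\sigma+n^{-1},\qquad\sigma:=\|\gamma\|_n/\sqrt n.
\]
Hence either $|\E_n\{\gamma h_0\}-\theta_0|\ge\theta_0/2$ or $\sigma\gtrsim1$.
Now $\widehat\theta-\theta_0=\E_n\{\gamma h_0\}-\theta_0+\E_n\{\gamma\eps\}$.
Applying \eqref{eq:pz} conditionally on the $(Z_i,V_i)$ gives
$|\widehat\theta-\theta_0|\gtrsim1$ with probability at least $3/32-o(1)$.

\emph{Case 2: $L^{C_2}<D\le D_*L^{-C_2}$.} Let $J=J_+$, $h_0=0$, and
$\eps=[\zeta_J(Z)-e_J(W)]/2$. This law belongs to $\cM_0$. With $\Delta$ as in
Lemma~\ref{lem:loo},
\[
2\widehat\theta=\E_n\{\gamma_\theta\zeta_J\}-\E_n\{\gamma_\theta e_J\}+2\Delta.
\]
Here $t^{-1}\le N/\sqrt n\le D^{-k}$. Lemmas \ref{lem:S1}, \ref{lem:S2}, and
\ref{lem:stab} therefore give
\[
|\E_n\{\gamma_\theta\zeta_J\}-\theta(\zeta_J)|\lesssim D^{-k}(D/N)^s,\qquad
\tn{\gamma_\theta}\lesssim tD^{-k}.
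\]
By \eqref{eq:orth}, $e_J$ is orthogonal to $\cP_{J_+}$. Lemma~\ref{lem:fluct}(iii)
gives $|\E_n\{\gamma_\theta e_J\}|\lesssim D^{-k-c}$. By Lemma~\ref{lem:loo},
$|\Delta|\lesssim N/\sqrt n=D^{-k}(D/D_*)^{k+d}$ with probability $1-o(1)$. On
that event,
\[
2\widehat\theta\ge D^{-k}\Big(c-L^C\big[D^{-ps}+D^{-c}+(D/D_*)^{k+d}\big]\Big),
\]
where $c$ and $C$ do not depend on $C_2$. For $C_2$ large,
$\widehat\theta\ge cD^{-k}\ge c\rho_n$, whereas $\theta_0=0$.

\emph{Case 3: $D>D_*L^{-C_2}$.} Take $h_0=0$, independent Rademacher errors, and
$\gamma=\gamma_{\theta_n}$. By \eqref{eq:pz}, it suffices to show that
$\|\gamma\|_n/\sqrt n\gtrsim\rho_n$ with probability $1-o(1)$.

Let $m=\lfloor N/L^{C_3}\rfloor$, with $C_3\ge3$ chosen below. Let $\mathcal G$
be the space of $g\in\operatorname{span}\{\phi_j:m/2\le j<m\}$ with
$\theta(g)=0$. If $D$ is moderate, we also require $\E\{g(Z)W^j\}=0$ for
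$j\le J_+$. In that case $J_+=o(m)$, because $d\ge2$. Thus
$\dim\mathcal G\asymp m$ in both cases.

Let $U$ be the vector of the derivatives at $Z$ of an $L^2[0,1]$-orthonormal
basis of $\mathcal G$. It is centered, $|U|^2\le Cm^3$, and all eigenvalues of
its covariance matrix are of order $m^2$. So $|\E_nU|^2$ has mean of order
$m^3/n$ and variance at most $C(m^5/n^2+m^6/n^3)=o(m^6/n^2)$. With probability
$1-o(1)$, there is thus a $g\in\mathcal G$ with $\|g\|_2=1$ and
$\theta_n(g)\ge cm^{3/2}/\sqrt n$.

Since $\bar D^{-k}\lesssim N/\sqrt n$, Lemmas \ref{lem:S1} and \ref{lem:stab}
give
\[
|\E_n\{\gamma g\}-\theta_n(g)|\lesssim\frac{N^{3/2}}{\sqrt n}\Big(\frac mN\Big)^s
=\frac{m^{3/2}}{\sqrt n}\Big(\frac mN\Big)^{s-3/2}.
\]
For $C_3$ large, it follows that
\begin{equation}\label{eq:big}
\E_n\{\gamma g\}\gtrsim N^{3/2}/\sqrt n.
\end{equation}
Suppose that $D$ is moderate. By \eqref{eq:weights} and Lemma~\ref{lem:poly},
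$\gamma$ is at a negligible uniform distance from $\cP_{J_+}$. By \eqref{eq:orth}
and Lemma~\ref{lem:fluct}(i)--(ii),
$|\E_n\{\gamma g\}|\lesssim\sqrt{N/n}\,\|\gamma\|_n+n^{-1}$. Hence
$\|\gamma\|_n/\sqrt n\gtrsim N/\sqrt n\gtrsim\rho_n$.

If $D$ is not moderate, then $N\gtrsim n^{d/(d+2)}$. Since $\|g\|_n\le C$,
\eqref{eq:big} and the Cauchy--Schwarz inequality give
\[
\|\gamma\|_n/\sqrt n\gtrsim N^{3/2}/n\gtrsim n^{-\frac{4-d}{2(d+2)}}\ge\rho_n,
\]
because $(4-d)/(d+2)\le2/(d+2)\le k/(k+d)$.

$(ii)$ Here $D=D_*$. By \eqref{eq:balance}, $\E_n\{\gamma_{\theta_n}X\}=0$. Hence
\[
\widehat\theta-\theta_0=(\theta_n-\theta)(h_0)
+\big[\E_n\{\gamma_{\theta_n}h_0\}-\theta_n(h_0)\big]+\E_n\{\gamma_\theta\eps\}+\Delta.
\]
The first term is $O_P(n^{-1/2})$. By Lemma~\ref{lem:stab}, the second is
$\lesssim(D^{-k}+N^{3/2}/\sqrt n)N^{-s}\lesssim\rho_n$ in absolute value. The same
lemma gives $\tn{\gamma_\theta}\lesssim tD^{-k}$, so
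$|\E_n\{\gamma_\theta\eps\}|\lesssim\rho_n$ by Lemma~\ref{lem:fluct}(iii).
Lemma~\ref{lem:loo} gives $|\Delta|\lesssim\rho_n$ with probability $1-o(1)$.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:h}.}
Take $\beta_0=0$ and independent Rademacher errors. We choose $C_2\ge10$ and
$C_3\ge3$ anew.

First let $D>L^{C_2}$. Take $h_0=0$ and $m=\lfloor N/L^{C_3}\rfloor$. For
$g\in S_m$ with $\|g\|_2=1$, let $\gamma_g$ be the weight function of
$h\mapsto\int gh$. Lemmas \ref{lem:S1} and \ref{lem:stab}(ii), with $\gamma_*=0$
and $F=1$, give $|\E_n\{\gamma_gg\}-1|\lesssim(m/N)^s$. Choose $C_3$ so that this
error is at most $1/2$. Then choose $C_2$ so that $J_++1\le m/2$ for all moderate
$D>L^{C_2}$. Take $r=\lceil m/2\rceil$ orthonormal functions
$g_1,\dots,g_r\in S_m$. If $D$ is moderate, take them to satisfy \eqref{eq:orth}
with $J=J_+$.

Let $\Pi$ be the projection onto $\cP_{J_+}$ for the norm $\|\cdot\|_n$. We claim
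that, with probability $1-o(1)$,
\begin{equation}\label{eq:proj}
\sum_j\|\Pi g_j\|_n^2\lesssim N^2/n.
\end{equation}
For moderate $D$, this follows from Lemma~\ref{lem:fluct}(i)--(ii). Otherwise,
write $g_j(Z)=\E\{g_j\mid W\}+\eta_j$. Bessel's inequality gives
$\sum_j\E\{g_j\mid W\}^2\le C$. Given the $V_i$, the $n$ values of $\eta_j$ are
independent and centered with bounded variances, and $\Pi$ has rank at most $CN$.
The left side of \eqref{eq:proj} therefore has mean at most $C(1+N^2/n)$. Since
$N\gtrsim n^{d/(d+2)}\ge\sqrt n$, Markov's inequality proves the claim.

By \eqref{eq:weights} and Lemma~\ref{lem:poly},
$\|\gamma_{g_j}-\Pi\gamma_{g_j}\|_n$ is negligible. So
$\|\gamma_{g_j}\|_n\|\Pi g_j\|_n\ge1/3$. Summing over $j$ and using
Cauchy--Schwarz and \eqref{eq:proj}, we get
$n^{-1}\sum_j\|\gamma_{g_j}\|_n^2\gtrsim r^2/N^2\gtrsim1$. Because
$\|\widehat h\|_2^2\ge\sum_j(\E_n\{\gamma_{g_j}\eps\})^2$, \eqref{eq:pz} gives
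$\|\widehat h\|_2\gtrsim1$ with probability at least $3/16-o(1)$.

Now let $D\le L^{C_2}$ and $J=\lceil L^{C_2+1}\rceil$. By counting dimensions,
some $g\in S_{J+2}$ with $\|g\|_2=1$ satisfies \eqref{eq:orth}. Put
$h_0=g/\|g\|_\cH$ and $\ell(h)=\int gh$, so that $\ell(h_0)\gtrsim1$. Repeat
Case~1 above with $\gamma_\ell$ and $\ell(h_0)$ in place of $\gamma$ and
$\theta_0$. This gives $\|\widehat h-h_0\|_2\ge|\ell(\widehat h)-\ell(h_0)|\gtrsim1$
with probability at least $3/32-o(1)$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:zero}.}
For both penalties, $D\le n^{1/9}$ is moderate, $N=D$, and $t=D^2$. We first check
the inequalities \eqref{eq:S1} and \eqref{eq:S2} of Appendix~\ref{app:aux}. By
\eqref{eq:diag},
\[
\sup_{P\in\cP_{J_-},\,\|P\|_2\le1}(\E\{hP\})^2
=(\E\{h\})^2+\sum_{1\le j\le J_-}\tau_j^2[h]_j^2.
\]
Also $|[h]_0|\le|\E\{h\}|+C\|h-[h]_0\|_2$. Hence
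$\|h\|_2\le Ct\sup_P|\E\{hP\}|+CJ_-^{-s}\|h\|_\cH$. Next, for
$P=\sum_{j\le J_+}b_j\Lambda_j$, let $g=a+\sum_{1\le j\le J_+}b_j\phi_j$, with $a$
chosen so that $\E\{g\}=b_0$. Then $\tn{g}\le C\|P\|_2$ and
\[
\E\{gP\}=b_0^2+\sum_{j\ge1}\tau_jb_j^2\ge c\|P\|_2^2/t.
\]
By Lemma~\ref{lem:fluct},
$t|(\E_n-\E)\{gP\}|\lesssim D^{5/2}n^{-1/2}\tn{g}\,\|P\|_2$ for all $g\in\cH$ and
$P\in\cP_{J_+}$. The factor $D^{5/2}n^{-1/2}$ is a negative power of $n$, so we
may replace $\E$ by $\E_n$ in both bounds. Lemma~\ref{lem:poly} now gives
\eqref{eq:S1} and \eqref{eq:S2}.

$(i)$ Let $\gamma=\gamma_{\theta_n}$ and $F=D^{-k}+D^{3/2}/\sqrt n$, and let
$\gamma_*$ be as in Lemma~\ref{lem:stab}(iii). That lemma and
Lemma~\ref{lem:fluct}(iii) give
\[
\sqrt n\,|\E_n\{\gamma h_0\}-\theta_n(h_0)|\lesssim\sqrt nFD^{-s},\qquad
\sqrt n\,|\E_n\{(\gamma-\gamma_*)\eps\}|\lesssim D^{5/2}F.
\]
Both bounds are $O(n^{-c})$, because $D=n^{1/9}$, $k>5/2$, and $s\ge3$. The
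function $\gamma_*$ is deterministic and $\|\gamma_*-q_\infty\|_2\to0$, so
$\E_n\{(\gamma_*-q_\infty)\eps\}=o_P(n^{-1/2})$. The expansion follows from
$\widehat\theta=\E_n\{\gamma Y\}$.

$(ii)$ The function $\widehat h-h_0$ is the first component of the solution for
the inputs $(-N^{-2s}\langle h_0,\cdot\rangle_\cH,\ t\E_n\{\eps\,\cdot\})$.
Lemmas \ref{lem:stab}(i) and \ref{lem:fluct}(iii) give
$\|\widehat h-h_0\|_2\lesssim D^{-s}+D^{5/2}/\sqrt n$, and $D=n^{1/(2s+5)}$.
\hfill$\blacksquare$

\section{Auxiliary lemmas}\label{app:aux}

We use three inequalities from Tropp (2012). Let $B_i$ be independent matrices
whose dimensions are at most $n^C$, and let
$v:=\max(\|\sum\EE B_iB_i^T\|,\|\sum\EE B_i^TB_i\|)$. Each statement below fails
with probability at most $n^Ce^{-cL^2}$.
\begin{itemize}
\item \emph{Bernstein.} If the $B_i$ are centered and $\|B_i\|\le R$, then
$\|\sum B_i\|\le C(L\sqrt v+L^2R)$.
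\item \emph{Rademacher.} If the $B_i$ are fixed matrices times independent
Rademacher signs, then $\|\sum B_i\|\le L\sqrt v$.
\item \emph{Chernoff.} Let $0\preceq B_i\preceq RI$ and $a\ge L^2R$. If
$\sum\EE B_i\succeq aI$, then $\sum B_i\succeq aI/2$. If $\sum\EE B_i\preceq aI$,
then $\sum B_i\preceq2aI$.
\end{itemize}
We also use Theorem~4.1 of Ditzian and Prymak (2016). It states that an
orthonormal basis of the polynomials of degree at most $J$ on the unit ball of
$\R^r$, for Lebesgue measure, has a sum of squares at most $CJ^{r+1}$ on the
ball. Apply it with $r=1$ and $r=p$. By Assumption~\ref{as:design}, an
$L^2(V)$-orthonormal basis $\Psi_J$ of $\cP_J$, written as a vector, satisfies
\begin{equation}\label{eq:chris}
|\Psi_J(V)|^2\le CJ^{d+2}.
\end{equation}

\begin{lemma}\label{lem:poly}
(i) Every $q\in\cQ$ is within uniform distance $Ce^{-cJ}\|q\|_\cQ$ of $\cP_J$. We
fix $C_1$ so that $e^{-cJ_+}\le\lambda$. For $D\ge L^{10}$, the distance to
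$\cP_{J_+}$ is then a negligible multiple of $\sqrt\lambda\|q\|_\cQ$, and hence of
$\sqrt\omega\|q\|_\cQ$.

(ii) Let $D\ge L^{10}$. For every $P\in\cP_{J_-}$ with $\|P\|_2\le C$, there is a
$q\in\cQ$ such that $\|q-P\|_\infty$ and $\sqrt\omega\|q\|_\cQ$ are negligible.
\end{lemma}

\begin{proof}
$(i)$ We have $q(v)=\int a(y)e^{\mathbf iy^Tv}d\mu(y)$ with
$\int|a|^2d\mu=\|q\|_\cQ^2$. By Cauchy--Schwarz and the exponential moment, $q$ is
holomorphic and bounded by $C\|q\|_\cQ$ on a fixed tube around $\R^d$. Its tensor
Chebyshev coefficients on $[-1,1]^d$ thus decay geometrically in the total
degree. Truncate this series at total degree $J$.

$(ii)$ Write $J=J_-$ and $\eta=e^{-L^2}$, and let
\[
q(v):=P(v)\prod_{l=1}^d\Big(\frac{\sin\eta v_l}{\eta v_l}\Big)^{2J+1}.
\]
By \eqref{eq:chris}, $\|P\|_\infty\le n^C$, so $\|q-P\|_\infty$ is negligible. The
support of $V$ contains the unit ball of $\R^d$. Chebyshev's bound on the growth
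of polynomials, applied along lines through the origin, gives
$|P(v)|\le n^C(2\max(1,|v|))^{2J}$. Hence
\[
|q(v)|\le n^C(C/\eta)^{d(2J+1)}\prod_l\max(1,|v_l|)^{-1},
\]
and $\|q\|_{L^2(\R^d)}\le e^{CJL^2}\le e^{CD/L}$. The Fourier transform of $q$ is
supported in a cube of half-side $(2J+1)\eta\to0$, on which the density of $\mu$
is bounded below. By Plancherel's theorem, $\|q\|_\cQ\le Ce^{CD/L}$. Finally,
$\sqrt\omega\le n^Ce^{-D/2}$.
\end{proof}

\begin{lemma}\label{lem:fluct}
(i) Let $1\le K\le n$. Let $\Psi(V)$ be a vector of dimension at most $CK$ with
$\E\{\Psi\Psi^T\}\preceq CI$ and $|\Psi|^2\le Cn$. Then, for all periodic
$C^1$ functions $g$ simultaneously,
\[
|(\E_n-\E)\{\Psi(V)g(Z)\}|\lesssim\sqrt{K/n}\,(\|g\|_2+K^{-1}\|g'\|_2).
\]
For any fixed variable $\xi$ with $|\xi|\le1$,
$|(\E_n-\E)\{\Psi\xi\}|\lesssim\sqrt{K/n}$.

(ii) If $J^{d+2}L^3\le Cn$, then (i) applies to $\Psi_J$ with $K\asymp J^d$, and
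$\|P\|_n\asymp\|P\|_2$ on $\cP_J$. If $m\le n/L^3$, then $\|g\|_n\asymp\|g\|_2$ on
$S_m$.

(iii) Let $D$ be moderate, and let $\xi$ be a fixed bounded variable orthogonal
to $\cP_{J_+}$. Then $|\E_n\{\xi q\}|\lesssim\sqrt{N/n}\,\|\xi\|_\infty\tn{q}$ for
all $q\in\cQ$.
\end{lemma}

\begin{proof}
$(i)$ Let $\Phi=(\phi_j(Z))_{j<M}$, with $K\le M\le Cn^3$, so that
$|\Phi|^2\le2M$. The joint density of $(Z,V)$ is at most a constant times the
product of its marginals. Hence $\E\{|\Psi|^2\Phi\Phi^T\}\preceq CKI$ and
$\E\{|\Phi|^2\Psi\Psi^T\}\preceq CMI$. Also $\|\Psi\Phi^T\|\le C\sqrt{nM}$.
Bernstein's inequality gives $\|(\E_n-\E)\{\Psi\Phi^T\}\|\lesssim\sqrt{M/n}$.

Split the Fourier series of $g$ at $K,2K,4K,\dots$, stopping at an index of order
$n^3$. The first block contributes $\lesssim\sqrt{K/n}\,\|g\|_2$. The block ending
at $2^lK$ contributes $\lesssim2^{-l/2}(nK)^{-1/2}\|g'\|_2$. The tail has uniform
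norm at most $Cn^{-3/2}\|g'\|_2$, so it contributes at most $C\|g'\|_2/n$. Summing
gives the first claim. The second is Bernstein's inequality for $\Psi\xi$.

$(ii)$ Use \eqref{eq:chris} and Chernoff's inequality.

$(iii)$ Replace $q$ by its approximation from Lemma~\ref{lem:poly}(i) and apply
(i) to $\Psi_{J_+}$.
\end{proof}

The next lemma shows that uninformative moments pin down about $N$ Fourier
coefficients of $h$ in the sample, although their population values do not depend
on $h$.

\begin{lemma}\label{lem:S1}
Let $p\ge1$ and $D\ge L^{10}$. For all $u=(h,\beta)$,
\begin{equation}\label{eq:S1}
\tn{u}\lesssim t\sup_{\tn{q}\le1}|\E_n\{uq\}|+N^{-s}\|h\|_\cH.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi$ collect the products of Chebyshev polynomials
$\prod_lT_{\alpha_l}(v_l)$ that belong to $\cP_{J_-}$ and are odd in $x$. Its
dimension $K$ is of order $J_-^d$, so $N\lesssim K\le CN/L^6$. It contains the
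coordinates of $x$, and $|\Psi|^2\le K$. We have $\E\{\Psi\mid Z\}=0$. The density
of $V$ is at most a constant times the product arcsine density, so
$\E\{\Psi\Psi^T\}\preceq CI$. The integral of $T_j^2$ over a fixed interval is
bounded below uniformly in $j$, so $\E\{|\Psi|^2\mid Z\}\ge cK$.

Let $m=\lfloor K/L^5\rfloor$ and $\Phi_i=(\phi_j(Z_i))_{j<m}$. We first show that
\begin{equation}\label{eq:smin}
|\E_n\{\Psi g\}|\ge c\sqrt{K/n}\,\|g\|_2\quad\text{for all }g\in S_m.
\end{equation}
Represent $X_i$ as $\sigma_iX_i^\circ$, where $X_i^\circ$ has the law of $X$ and
the $\sigma_i$ are independent Rademacher signs. Then
$\Psi(V_i)=\sigma_i\psi_i$, with $\psi_i:=\Psi(W_i,X_i^\circ)$. Chernoff's
inequality gives
\[
\sum_i\psi_i\psi_i^T\preceq CnI,\qquad\sum_i\Phi_i\Phi_i^T\preceq CnI,\qquad
\sum_i|\psi_i|^2\Phi_i\Phi_i^T\succeq cnKI.
\]
Condition on everything except the signs. For $S\subset\{1,\dots,n\}$, let
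$A_S:=\sum_{i\in S}\sigma_i\psi_i\Phi_i^T$, and let $A$ be the full sum. Then
\[
A^TA=\sum_i|\psi_i|^2\Phi_i\Phi_i^T+4\cdot2^{-n}\sum_SA_S^TA_{S^c}.
\]
Fix $S$. The Rademacher inequality gives $\|A_S\|\le CL\sqrt{nK}$ and
$\max_j|A_S^T\psi_j|\le CL\sqrt{mnK}$. Given the signs in $S$, the sum
$A_S^TA_{S^c}=\sum_{j\notin S}\sigma_j(A_S^T\psi_j)\Phi_j^T$ thus has
\[
v\le\max\big(Cmn\|A_S\|^2,\ Cn\max_j|A_S^T\psi_j|^2\big)\le CL^2mn^2K.
\]
Hence $\|A_S^TA_{S^c}\|\le CL^2n\sqrt{mK}=o(nK)$, outside an event whose
probability is negligible uniformly in $S$. By Markov's inequality, the fraction
of sets $S$ violating this bound is at most $n^{-5}$, again outside an event of
negligible probability. Each such set has $\|A_S^TA_{S^c}\|\le Cn^4$. Therefore
$A^TA\succeq cnKI$, which is \eqref{eq:smin}.

Now write $h=g+r$, where $g$ is the $L^2[0,1]$ projection of $h$ onto $S_m$. Put
$y:=|\E_n\{\Psi(g+X^T\beta)\}|$. By \eqref{eq:smin},
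$c\sqrt{K/n}\,\|g\|_2\le y+C|\beta|$. Since $\Psi$ contains $X$, we also have
$c|\beta|\le y+CL\sqrt{m/n}\,\|g\|_2$. Here we used $\E_n\{XX^T\}\succeq cI$, and
Hoeffding's inequality for each $\E_n\{X\phi_j\}$. As $L\sqrt m=o(\sqrt K)$, these
bounds give $\|g\|_2+|\beta|\lesssim ty$.

Next, $\|r\|_2+N^{-1}\|r'\|_2\lesssim N^{-s}\|h\|_\cH$. Lemma~\ref{lem:fluct}(i)
gives $t|\E_n\{\Psi r\}|\lesssim N^{-s}\|h\|_\cH$, and so
$\tn{u}\lesssim t|\E_n\{\Psi u\}|+N^{-s}\|h\|_\cH$. Finally, apply
Lemma~\ref{lem:poly}(ii) to $a^T\Psi$ with $|a|=1$. This bounds $|\E_n\{\Psi u\}|$
by $C\sup_{\tn{q}\le1}|\E_n\{uq\}|$ plus a negligible multiple of $\tn{u}$.
\end{proof}

\begin{lemma}\label{lem:S2}
Let $p\ge1$ and let $D$ be small. For all $q\in\cQ$,
\begin{equation}\label{eq:S2}
\tn{q}\lesssim t\sup_{\tn{u}\le1}|\E_n\{uq\}|+\sqrt\omega\,\|q\|_\cQ.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and
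$\int\varphi^2=1$. Divide $[0,1]$ into $M=\lceil NL^3\rceil$ equal cells. Each
contains at least $cn/M$ of the $Z_i$. Condition on the cell of every $Z_i$. The
linear forms
\[
R_j(P):=\sum_i\varphi(MZ_i-j)P(V_i),\qquad0\le j<M,
\]
on $\cP_{J_+}$ are then independent.

Fix $P$ with $\|P\|_2=1$. Within cell $j$, the law of $(MZ-j,V)$ dominates $c$
times the product of the uniform law and the law of $V$. Each summand from this
cell thus has variance at least $c$. By \eqref{eq:chris}, it is bounded by
$CD^{(d+2)/2}$. Since $MD^{d+2}/n\to0$, the Berry--Esseen theorem gives a constant
$c_0>0$ such that $\Pr(|R_j(P)|\ge c_0\sqrt{n/M})\ge1/2$, whatever the mean of
$R_j(P)$.

As $P$ varies, the sets $\{R:|R(P)|\ge c_0\sqrt{n/M}\}$ are unions of two
half-spaces, so they have Vapnik--Chervonenkis (VC) dimension at most $CN$. By
symmetrization and the VC bound, the largest deviation of their empirical
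frequencies from their average probabilities has mean at most
$C\sqrt{N/M}=o(1)$. By the bounded differences inequality, this deviation exceeds
$1/4$ with probability at most $e^{-cM}$. Thus, for every $P\in\cP_{J_+}$, at
least $M/4$ cells have $|R_j(P)|\ge c_0\sqrt{n/M}\,\|P\|_2$.

Let $g(z)=\sum_j\pm\varphi(Mz-j)$, with the signs of the $R_j(P)$. Then
$\tn{g}\lesssim1$ and $\E_n\{gP\}\ge c\sqrt{M/n}\,\|P\|_2\ge c\|P\|_2/t$. Apply
this to the approximation of $q$ from Lemma~\ref{lem:poly}(i).
\end{proof}

\begin{lemma}\label{lem:stab}
Let $D\ge L^{10}$.

(i) If \eqref{eq:S1} and \eqref{eq:S2} hold, the solution of \eqref{eq:sys}
satisfies $\tn{u}+\tn{q}\lesssim\tn{\ell}_*+\tn{\nu}_*$.

(ii) Let $\gamma_*\in\cQ$ have negligible $\sqrt\omega\|\gamma_*\|_\cQ$, and let
$F\ge1/n$ satisfy $\tn{\ell-\E_n\{\gamma_*\,\cdot\}}_*\lesssim F$. If
\eqref{eq:S1} holds, then
\[
|\E_n\{\gamma_\ell g\}-\ell(g)|\lesssim FN^{-s}\|g\|_\cH\quad\text{for all }g\in\cH.
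\]
If \eqref{eq:S2} also holds, then $\tn{\gamma_\ell-\gamma_*}\lesssim tF$.

(iii) Let Assumption \ref{as:index}(i) hold and let $\bar D^2\le n$. Let $\gamma_*$
be the approximation of $q_{J_-}$ from Lemma~\ref{lem:poly}(ii). Then
$\tn{\gamma_*}\le C$, and in (ii) one may take
\[
F=\bar D^{-k}+\sqrt{N/n}\ \text{ for }\ell=\theta,\qquad
F=\bar D^{-k}+N^{3/2}/\sqrt n\ \text{ for }\ell=\theta_n.
\]
\end{lemma}

\begin{proof}
$(i)$ Let $F=\tn{\ell}_*+\tn{\nu}_*$ and $R=\tn{u}+\tn{q}$. Testing \eqref{eq:sys}
with its solution and adding the equations gives
\[
e^2:=N^{-2s}\|h\|_\cH^2+\omega\|q\|_\cQ^2=\ell(u)+\nu(q)\le FR.
\]
By the second equation of \eqref{eq:sys}, the right side of \eqref{eq:S1} is at
most $F+2e$. By the first, so is the right side of \eqref{eq:S2}. Thus
$R\lesssim F+\sqrt{FR}$, and $R\lesssim F$.

$(ii)$ The pair $(u,q)=(u_\ell,(\gamma_*-\gamma_\ell)/t)$ solves \eqref{eq:sys} for
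the inputs $\ell-\E_n\{\gamma_*\,\cdot\}$ and
$\nu=\omega t^{-1}\langle\gamma_*,\cdot\rangle_\cQ$. Here
$|\nu(\tilde q)|\le F\sqrt\omega\|\tilde q\|_\cQ$. We can therefore repeat the
proof of (i) with $R=\tn{u}+\sqrt\omega\|q\|_\cQ$, using only \eqref{eq:S1}. This
gives $N^{-s}\|h_\ell\|_\cH\lesssim F$, and \eqref{eq:balance} gives the first
claim. The second follows from (i).

$(iii)$ Since $\E\{q_{J_-}(W)X\}=0$, Assumption~\ref{as:index}(i) gives
$|\theta(h)-\E\{q_{J_-}u\}|\lesssim\bar D^{-k}\tn{u}$. We have
$\|q_{J_-}\|_\infty^2\le CJ_-^2\le Cn$, so Lemma~\ref{lem:fluct}(i) with $K=N$
gives $|(\E_n-\E)\{q_{J_-}u\}|\lesssim\sqrt{N/n}\,\tn{u}$. The same lemma with
$\Psi=1$ and $g=h'$, together with \eqref{eq:interp}, gives
$|(\theta_n-\theta)(h)|\lesssim N^{3/2}n^{-1/2}\tn{u}$.
\end{proof}

The last inequality is too weak for the sharp rate. The next lemma gains a factor
$\sqrt N$ when $h$ is the fit to the errors.

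\begin{lemma}\label{lem:loo}
Let $p\ge1$ and let $D$ be small. Define
$\Delta:=\E_n\{(\gamma_{\theta_n}-\gamma_\theta)\eps\}$. Then
$|\Delta|\lesssim N/\sqrt n$ with probability $1-o(1)$, uniformly over $\cM$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{J_+}$. Let $(u,q)$ be the solution for the inputs
$(0,t\E_n\{\eps\,\cdot\})$. By \eqref{eq:weights},
$\Delta=(\theta_n-\theta)(h)$. Define $(u^{-i},q^{-i})$ and $(u^{-ij},q^{-ij})$ in
the same way after deleting one or two observations, keeping the factor $1/n$ in
$\E_n$. Lemmas \ref{lem:fluct}(iii), \ref{lem:S1}, and \ref{lem:S2} hold for these
subsamples, with the same proofs. Set each solution to zero if one of these three
bounds fails for its own sample. This changes nothing outside an event of
negligible probability. By Lemma~\ref{lem:stab}(i), the norms $\tn{\cdot}$ of all
these solutions are now surely $\lesssim1$.

\emph{Step 1: Deleting one observation.} Put $r_i:=\eps_i-u^{-i}(Z_i,X_i)$ and
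$\pi_i:=q^{-i}(V_i)$. By independence and Assumption~\ref{as:design},
\[
\EE r_i^2+\EE\pi_i^2\lesssim1,\qquad\EE\{|\Psi(V_i)|^2r_i^2\}\lesssim N.
\]
Subtracting the two systems shows that $(u-u^{-i},q-q^{-i})$ solves the
full-sample system for the inputs
\begin{equation}\label{eq:looinput}
(nN)^{-1/2}\big(\pi_i\delta_{Z_i,X_i},\ r_i\delta_{V_i}\big),
\end{equation}
where $\delta$ denotes evaluation at a point and we used $t/n=(nN)^{-1/2}$. By
\eqref{eq:interp}, $\tn{\delta_{z,x}}_*\le C\sqrt N$. By Lemma~\ref{lem:poly}(i)
and \eqref{eq:chris},
\begin{equation}\label{eq:eval}
\tn{\delta_v-\Psi(v)^T\E\{\Psi\,\cdot\}}_*\ \text{ is negligible, uniformly in }v.
\end{equation}
In particular, $\tn{\delta_v}_*\le1+|\Psi(v)|$. Lemma~\ref{lem:stab}(i) now gives
\begin{equation}\label{eq:loo}
\EE\big(\tn{u-u^{-i}}+\tn{q-q^{-i}}\big)^2\lesssim1/n.
\end{equation}
The same argument gives $\EE\tn{u^{-i}-u^{-ij}}^2\lesssim1/n$.

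Let $\xi_i:=(h^{-i})'(Z_i)-\theta(h^{-i})$. We have
\[
\Delta=\frac1n\sum_i\xi_i+\frac1n\sum_i\theta(h^{-i}-h)
+\frac1n\sum_i(h-h^{-i})'(Z_i)=:\Delta_1+\Delta_2+\Delta_3.
\]
Moment bounds below are turned into bounds with probability $1-o(1)$ by Markov's
inequality, at the cost of a factor $L$.

\emph{Step 2: The terms $\Delta_1$ and $\Delta_2$.} Define $\xi_i^{-j}$ like
$\xi_i$, with $h^{-ij}$ in place of $h^{-i}$. Both variables have mean zero given
all observations other than $i$, and $\xi_i^{-j}$ does not involve observation
$j$. For $i\ne j$, \eqref{eq:interp} and Step~1 therefore give
\[
|\EE\{\xi_i\xi_j\}|=|\EE\{(\xi_i-\xi_i^{-j})(\xi_j-\xi_j^{-i})\}|\lesssim N^2/n.
\]
As $\EE\xi_i^2\lesssim N^2$, we get $\EE\Delta_1^2\lesssim N^2/n$. By
\eqref{eq:interp} and \eqref{eq:loo}, $\EE|\Delta_2|\lesssim N/\sqrt n$.

\emph{Step 3: A formula for $\Delta_3$.} Let $G(\cdot,v)$ be the derivative of the
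$h$-component of the full-sample solution for the inputs $(0,\delta_v)$. Let
$a(z,\cdot)$ be the $h$-component for the inputs $(\delta_{z,0},0)$, and put
$A(z):=a(z,z)$. By \eqref{eq:elim}, $a(z,z')$ is a symmetric bilinear form
evaluated at $(\delta_{z,0},\delta_{z',0})$. By Lemma~\ref{lem:stab}(i), this form
has norm $\lesssim1$ for $\tn{\cdot}_*$. Together with \eqref{eq:interp}, this
gives
\[
\partial_{z'}a(z,z')\big|_{z'=z}=\tfrac12A'(z),\qquad
\|A^{(j)}\|_\infty\lesssim N^{1+j},\quad j=0,1,2.
\]
Since $\tn{\delta_{z,x}-\delta_{z,0}}_*\le1$, the $h$-component for the inputs
$(\delta_{z,x}-\delta_{z,0},0)$ has a derivative that is uniformly
$\lesssim N^{3/2}$. By \eqref{eq:looinput},
\[
\sqrt{nN}\,|\Delta_3|\lesssim\Big|\frac1n\sum_ir_iG(Z_i,V_i)\Big|
+\Big|\frac1n\sum_i\pi_iA'(Z_i)\Big|+\frac{N^{3/2}}n\sum_i|\pi_i|.
\]
The last term has mean $\lesssim N^{3/2}$. It remains to bound the first two by
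the same order.

\emph{Step 4: The term with $G$.} By \eqref{eq:eval} and Lemma~\ref{lem:stab}(i),
$G(z,v)$ differs negligibly from $\Psi(v)^T\mathbf g'(z)$, where $\mathbf g$ has at
most $CN$ coordinates, each with norm $\tn{\cdot}\lesssim1$. Divide $[0,1]$ into
$\lceil N\rceil$ equal cells $\mathcal C$. Since $ND^{d+2}L^3\le n$, Chernoff's
inequality gives $\E_n\{\mathbf 1_{\mathcal C}(Z)\Psi\Psi^T\}\preceq CN^{-1}I$ for
every cell. For $Z_i\in\mathcal C$,
\[
\big(\Psi(V_i)^T\mathbf g'(Z_i)\big)^2\le C\int_{\mathcal C}
\Big[N\big(\Psi(V_i)^T\mathbf g'\big)^2+N^{-1}\big(\Psi(V_i)^T\mathbf g''\big)^2\Big].
\]
Averaging over $i$ gives
$\E_n\{G^2\}\le1+C\int(|\mathbf g'|^2+N^{-2}|\mathbf g''|^2)\lesssim N^3$. The
Cauchy--Schwarz inequality and $\EE r_i^2\lesssim1$ give the required bound.

\emph{Step 5: The term with $A'$.} By \eqref{eq:loo} and
$\E\{|\Psi|^2\}\le CN$, we have $\EE|\pi_i-q(V_i)|\lesssim\sqrt{N/n}$. Replacing
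$\pi_i$ by $q(V_i)$ thus costs $\lesssim N^2\sqrt{N/n}$. Lemmas \ref{lem:poly}(i)
and \ref{lem:fluct}(i) give the same bound for $|(\E_n-\E)\{qA'\}|$. This bound is
at most $N^{3/2}$, because $N^2\le n$. Finally, let
$\bar q(w):=\E\{q(w,X)\}$. Integration by parts gives
\[
|\E\{qA'\}|=\Big|\iint\bar q(w)A(z)\,\partial_zf(z,w)\,dz\,dw\Big|
\le C\|q\|_2\|A\|_\infty\lesssim N.
\]
Hence $|\Delta_3|\lesssim N/\sqrt n$ with probability $1-o(1)$.
\end{proof}

\section{Verification of Example 1}\label{app:ex}

Since $\|\Lambda_j\|_\infty=\sqrt{2j+1}$, we have
\[
|2f-1|\le\frac1{10}\cdot\frac87+\frac{\sqrt6}{10}\sum_{j\ge1}j^{-3/2}<0.8.
\]
Thus $f$ is a density that is bounded above and below. The density of $Z$ is
$f_Z$, and $W$ is uniform. Moreover, $\partial_zf$ is square integrable, because
$f_Z$ is $C^1$ and $\sum_jj^2\tau_j^2<\infty$. This gives
Assumption~\ref{as:design}. By orthonormality,
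\begin{equation}\label{eq:diag}
\E\{h(Z)\mid W\}=\E\{h(Z)\}+\sum_{j\ge1}\tau_j[h]_j\Lambda_j(W).
\end{equation}
If $\E\{h(Z)\mid W\}+X^T\beta=0$, independence gives $\beta=0$, and then
\eqref{eq:diag} gives $h=0$. So the model is identified.

Integration by parts gives $\theta(h)=\sum_ja_j[h]_j$. Here
$a_j=-(\sqrt2\pi/10)(j/2)^{-k}$ for $j=2,4,8,\dots$, and $a_j=0$ otherwise. Since
$k>2$, the function $q_\infty:=\sum_{j\ge1}(a_j/\tau_j)\Lambda_j$ is square
integrable. By \eqref{eq:diag}, $\theta(h)=\E\{q_\infty(W)h(Z)\}$. Let $q_J$ be the
truncation of $q_\infty$ at degree $J$. Assumption~\ref{as:index}(i) follows from
$\sum_{j>J}a_j^2\le CJ^{-2k}$.

For Assumption~\ref{as:index}(ii), let $j$ be the power of two in $(J,2J]$, and put
$\zeta_J:=-\phi_j/\sqrt2$. Then $\|\zeta_J\|_\infty=1$,
$\|\zeta_J\|_\cH\le CJ^s$, and $\theta(\zeta_J)\ge cJ^{-k}$. The cosine $\phi_j$ is
orthogonal to $f_Z$, so \eqref{eq:diag} gives $e_J=-\tau_j\Lambda_j/\sqrt2$. This
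function is orthogonal to all polynomials of degree at most $J$, and it is bounded
by $CJ^{-3/2}$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Baquet, G. and Van Bever, G. (2026). Nonparametric instrumental kernel
regression: the well- and misspecified setting under general link conditions.
arXiv:2611.21391.
\item Bekker, P. A. (1994). Alternative approximations to the distributions of
instrumental variable estimators. \emph{Econometrica}, 62.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M.
(2023). Source condition double robust inference on functionals of inverse
problems. arXiv preprint.
\item Beyhum, J., Lapenta, E., and Lavergne, P. (2024). One-step smoothing splines
instrumental regression. arXiv:2307.14867.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization.
\emph{Journal of Machine Learning Research}, 2.
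\item Brezzi, F. (1974). On the existence, uniqueness and approximation of
saddle-point problems arising from Lagrangian multipliers. \emph{RAIRO Analyse
Num\'erique}, 8.
\item Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse
problems in econometrics. \emph{Econometric Theory}, 27.
\item Ditzian, Z. and Prymak, A. (2016). On Nikol'skii inequalities for domains in
$\R^d$. \emph{Constructive Approximation}, 44. arXiv:1409.5397.
\item Girard, L. and Lapenta, E. (2026). Average marginal effects in one-step
partially linear instrumental regressions. arXiv:2604.11393.
\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular
value of a random matrix without concentration. \emph{International Mathematics
Research Notices}, 2015(23).
\item Meunier, D., Li, Z., Christensen, T., and Gretton, A. (2024). Nonparametric
instrumental regression via kernel methods is minimax optimal. arXiv preprint.
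\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating
linear functionals of nonparametric regression models with endogenous regressors.
\emph{Journal of Econometrics}, 170.
\item Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., and Bibaut, A.
(2026). Nonparametric instrumental variable analysis without structural
equations: debiased inference on functionals of inverse problems with no
solutions. arXiv:2604.24660.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12.
\item Tsyawo, E. S. (2023). Feasible IV regression without excluded instruments.
\emph{The Econometrics Journal}, 26. arXiv:2103.09621.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random
matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge
University Press.
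\item Zhang, R., Imaizumi, M., Sch\"olkopf, B., and Muandet, K. (2023).
Instrumental variable regression via kernel maximum moment loss. \emph{Journal of
Causal Inference}, 11. arXiv:2010.07684.
\end{list}

\end{document}
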